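# Convergence rates for shallow loops and voids in Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren (2026) found the limit law of the longest degree-one persistence bar of a planar Gaussian kernel density estimator with fixed bandwidth. His result covers a Gaussian-difference family and a circular family at distance $sn^{-1/3}$ from the parameter at which a hole opens, and it has no error bound. I extend it to degree $d-1$ in every dimension $d\ge2$, allow any spherical 4-design in the second family, and make it quantitative. On a fixed small ball the Kolmogorov error is $O(n^{-1/3})$ for bounded $s$, and the probability of a bar is approximated to that order uniformly near the transition. When the observations have Gaussian tails of variance $\lambda>0$, a second window of width $n^{-1/2}$ appears, in which this probability is asymptotic to an explicit multiple of $n^{-d/4}$. On the whole plane, for $\lambda>0$ and kernel variance $H$, the exact convergence exponent is $\min(1/3,2H/\lambda)$ for $s>0$, $\min(1/2,2H/\lambda)$ for $s=0$, and $2H/\lambda$ for $s<0$. A limit law without a rate is also proved for every circular 3-design, including the square.

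**Keywords:** persistent homology, kernel density estimation, Berry–Esseen bounds, spherical designs

**MSC Classification:** 62G07, 62G20, 55N31, 60F05

## Introduction

When a smoothed density has only just acquired a hole, sampling noise decides whether its estimate has one too. Ren (2026, Theorems 2.1 and 6.1) described this situation for two planar families. At distance $sn^{-1/3}$ from the critical parameter, with $s$ fixed, the longest bar $L_n$ satisfies
$$n^{2/3}L_n\Rightarrow Y_s,\qquad \Pr(L_n>0)\to1-\exp(-\kappa s_+^3),$$
where $Y_s$ is the bar length of a randomly tilted quartic.

That proof discards neighborhoods of the degenerate tilts and ends with a diagonal argument. It therefore gives no rate and no uniformity in the parameter. For $s\le0$, where every bar is a false detection, it shows only that the probability tends to zero. This paper addresses these three points.

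**Main results and contributions.** Let $H$ be the kernel variance and $\lambda$ the variance of the Gaussian tail of the observations. In the plane, with $\lambda>0$, I prove that
$$\sup_y\big|\Pr(n^{2/3}L_n\le y)-\Pr(Y_s\le y)\big|=n^{-\mu(s)+o(1)},\qquad
\mu(s)=\begin{cases}\min(1/3,\,2H/\lambda),&s>0,\\ \min(1/2,\,2H/\lambda),&s=0,\\ 2H/\lambda,&s<0.\end{cases}$$
The contributions are as follows.

1. On a fixed small ball, the limit law holds in every dimension $d\ge2$ with error $O(n^{-1/3})$. The field itself is approximated only to order $n^{-1/6}$, but that term cancels in the distribution. For the occurrence probability, the bound is uniform over a fixed parameter neighborhood.
2. For $\lambda>0$, the occurrence probability on that ball is found up to a factor $1+o(1)$ in a second window of width $n^{-1/2}$, where the earlier limit is zero.
3. The reduction from $\mathbb R^d$ to the ball fails with probability at most $n^{-2H/\lambda+o(1)}$. In the plane this exponent is exact, because two outliers can enclose a hole against the bulk of the sample.
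4. Central symmetry of the angular law is not needed. In the plane, moments through degree three already give a limit law.

**Related work.** The planar models, the scaling, the variable $Y_s$, and the use of Alexander duality are due to Ren (2026), the closest work I know. Ren's exterior estimate gives failure probability $n^{-H/\lambda+o(1)}$. Fasy et al. (2014) give confidence sets for diagrams of smoothed densities, and Chazal et al. (2018) prove a $\sqrt n$ limit under a Morse assumption, which fails here. Mammen, Marron and Fisher (1992), Konakov and Mammen (1997), and Geshkovski, Rigollet and Sun (2024) compute expected numbers of modes for shrinking bandwidths. My occurrence formulas have the same Kac–Rice form. Homology created by outliers was studied for Čech complexes by Adler, Bobrowski and Weinberger (2014).

Several tools are borrowed. The Gaussian coupling is that of Zaitsev (1987), and the local limit argument follows Breiman (1968, Chapter 10). The cancellation is analogous to the parity argument for two-sided Edgeworth expansions (Hall 1992). Counting local minima by restriction to lines is familiar for polynomials; compare the result on cubics in Qi and Teo (2003).

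Sections 1–2 state the models and the theorem, and Sections 3–5 prove it. Section 6 treats 3-designs, and Section 7 discusses scope. Appendices A–C supply the probabilistic, geometric, and population estimates.

## 1 Model and conventions

Fix $d\ge2$ and $H>0$. Write $\phi_v$ for the $N(0,vI_d)$ density and $D_R$ for the closed ball of radius $R$ about the origin. The observations $X_1,\dots,X_n$ are iid, with a law indexed by $\delta$ near zero. Put
$$\widehat f_n(x)=\frac1n\sum_i\phi_H(x-X_i),\qquad m_\delta=\mathbb E\widehat f_n,\qquad s=n^{1/3}\delta,\qquad v=H+\lambda .$$

**Model (G).** Fix $q\in(0,1)$, and set $\lambda=1$, $v_2=q+H$, and $e_*=q^{-d/2}(v_2/v)^{1+d/2}$. Assume $e_*<1$, which for $d=2$ means $H^2<q$. The sampling density is proportional to $\phi_1-(e_*+\delta)q^{d/2}\phi_q$, so
$$m_\delta(x)=\frac{(2\pi v)^{-d/2}}{1-(e_*+\delta)q^{d/2}}\Big\{e^{-|x|^2/2v}-\Big(1+\frac{\delta}{e_*}\Big)\frac{v_2}{v}e^{-|x|^2/2v_2}\Big\}.\tag{1.1}$$
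With $C_*=(2\pi v)^{-d/2}/(1-e_*q^{d/2})$, set
$$a=\frac{C_*}{2e_*v},\qquad b=\frac{C_*(v/v_2-1)}{8v^2}.$$

**Model (S).** A law on the unit sphere is a *$k$-design* if its moments through degree $k$ are those of the uniform law. Let $S$ follow a 4-design, fix $\lambda\ge0$, and put $\theta=dv+\delta$. An observation is $\sqrt\theta S$ plus independent $N(0,\lambda I_d)$ noise, so
$$m_\delta(x)=(2\pi v)^{-d/2}e^{-(\theta+|x|^2)/2v}\,\mathbb E e^{\sqrt\theta S\cdot x/v}.\tag{1.2}$$
With $C_*=(2\pi v)^{-d/2}e^{-d/2}$, set
$$a=\frac{C_*}{2dv^2},\qquad b=\frac{C_*}{4(d+2)v^2}.$$

For $d=2$ these models contain both of Ren's families. In each, Taylor expansion on $D_1$ gives
$$m_\delta(x)-m_\delta(0)=a_\delta|x|^2+Q_{4,\delta}(x)+Q_{5,\delta}(x)+\mathcal R_\delta(x).\tag{1.3}$$
Here $a_\delta=a\delta+O(\delta^2)$, the form $Q_{j,\delta}=Q_j+O(\delta)$ is homogeneous of degree $j$, and $Q_4(x)=-b|x|^4$. The remainder satisfies $\|D^j\mathcal R_\delta(x)\|\le C|x|^{6-j}$ for $j\le4$.

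The vector $\nabla\phi_H(-X_1)$ is centered, with covariance $\sigma_\delta^2I_d$, where
$$\sigma_\delta^2=\frac{\mathbb E[|X_1|^2\phi_H(X_1)^2]}{dH^2}=\sigma^2+O(\delta),\qquad\sigma=\sigma_0>0.$$
Isotropy in (S) holds because the second moment given $S$ is a fixed linear combination of $I_d$ and $SS^\top$.

Fix a coefficient field. Let $L_n$ be the longest bar length in $H_{d-1}$ of the closed superlevel filtration of $\widehat f_n$ on $\mathbb R^d$, with value zero if there is no bar. Let $L_n^D$ be the same statistic on $D_\rho$. With $Z_n=\sqrt n(\widehat f_n-m_\delta)$, put
$$G_n=\nabla Z_n(0),\qquad W_n=D^2Z_n(0),\qquad N_n=\|Z_n\|_{C^4(D_{R_0})}.$$
The radius $R_0\ge1$ is fixed in Appendix C. A $C^k$ norm is the largest supremum of the operator norms of the derivatives through order $k$. The constants $c,C>0$ may change between lines and do not depend on $n$ or $\delta$.

## 2 Main theorem

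Put $t_*=2/\sqrt{27}$. Define $\psi(t)=0$ for $t\ge t_*$, and
$$\psi\big(2\gamma(4\gamma^2-1)\big)=4\gamma(1-3\gamma^2)^{3/2},\qquad \tfrac12\le\gamma\le\tfrac1{\sqrt3}.$$
This function decreases from $1/4$ to $0$ on $[0,t_*]$. By Theorem B.3, $\psi(|g|)$ is the bar length of $Q(u)+g\cdot u$, where
$$Q(u)=\tfrac12|u|^2-\tfrac14|u|^4 .$$
For $G\sim N(0,\sigma^2I_d)$ and $s>0$, set
$$Y_s=\frac{a^2s^2}{b}\,\psi\Big(|G|\sqrt{\frac{b}{2a^3s^3}}\Big),\qquad \kappa=\frac{4a^3}{27b\sigma^2},$$
and let $Y_s=0$ for $s\le0$. Then $\Pr(Y_s>0)=\Pr(\chi_d^2<2\kappa s_+^3)$. For $d=2$, $Y_s$ is Ren's limit.

The second window involves two more objects. Let $(G,W)$ be centered Gaussian with the covariance of $(G_n,W_n)$ at $\delta=0$, and let $W^\circ$ have the law of $W$ given $G=0$. For a symmetric matrix $A$, define
$$\Phi_A(u)=\tfrac12u^\top Au+Q_4(u),\qquad V(A)=\int_{\mathbb R^d}{\det}_+D^2\Phi_A(u)\,du,$$
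where $\det_+$ is the determinant on positive definite matrices and zero elsewhere.

**Theorem 2.1.** *Fix model (G) or (S). For every sufficiently small $\rho>0$ there is $\delta_0>0$ such that the following hold for $|\delta|\le\delta_0$ and all large $n$.*

*(i) For every $\mu<2H/\lambda$ there are Borel events $\Omega_n$, with $\Pr(\Omega_n^c)\le C_\mu n^{-\mu}$, on which $D_\rho\subset\mathbb R^d$ induces an isomorphism of the $H_{d-1}$ persistence modules and there is at most one bar. If $\lambda=0$, one can take $\Pr(\Omega_n^c)\le Ce^{-cn}$.*

*(ii) With $s=n^{1/3}\delta$,*
$$\sup_{y\ge0}\big|\Pr(n^{2/3}L_n^D>y)-\Pr(Y_s>y)\big|\le C(1+s_+)^4n^{-1/3},\tag{2.1}$$
$$\big|\Pr(L_n^D>0)-\Pr(\chi^2_d<2\kappa s_+^3)\big|\le Cn^{-1/3}.\tag{2.2}$$

*(iii) If $\delta\le0$, then $\Pr(L_n^D>0)\le Cn^{-d/4}e^{-cn\delta^2}$. If $\lambda>0$, $n^{1/3}\delta_n\to0$, and $\sqrt n\,\delta_n$ is bounded below, then at $\delta=\delta_n$,*
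$$\Pr(L_n^D>0)\sim\frac{n^{-d/4}}{(2\pi\sigma^2)^{d/2}}\,\mathbb E V\big(2a\sqrt n\,\delta_nI_d+W^\circ\big).\tag{2.3}$$
*The right side has order $(s_++n^{-1/6})^{3d/2}$.*

*(iv) If $d=2$, $\lambda>0$, and $s$ is fixed, then $\Pr(L_n^D=0<L_n)=n^{-2H/\lambda+o(1)}$.*

By (i), the bounds in (ii) also hold for $L_n$ after adding $C_\mu n^{-\mu}$. This recovers Ren's Theorem 2.1 for every admissible $H$. No extra term is needed when $H>\lambda/6$, and (2.3) holds for $L_n$ when $H>d\lambda/8$.

**Corollary 2.2 (Exact rates in the plane).** *Let $d=2$ and $\lambda>0$, and fix $s$. The Kolmogorov distance $\Delta_n(s)$ between $n^{2/3}L_n$ and $Y_s$ equals $n^{-\mu(s)+o(1)}$, with $\mu(s)$ as in the Introduction. Moreover,*
$$\Delta_n(s)\asymp n^{-1/3}\quad(s>0,\ H>\lambda/6),\qquad \Delta_n(0)\sim\frac{\mathbb EV(W^\circ)}{2\pi\sigma^2}\,n^{-1/2}\quad(H>\lambda/4).$$

## 3 The statistic and the full-space reduction

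Let $D$ be a closed ball or $\mathbb R^d$, and let $f$ be continuous on $D$. If $D=\mathbb R^d$, assume that $f(x)\to\inf f$ as $|x|\to\infty$. Let $\mathsf e_D(x)$ be the infimum of $\sup f$ over paths from $x$ to $\partial D$, or to infinity when $D=\mathbb R^d$. Define
$$L(f;D)=\sup_{x\in D}\{\mathsf e_D(x)-f(x)\}.\tag{3.1}$$
This quantity increases with $D$ and is 2-Lipschitz in $f$ for the supremum norm. Call a component of $\{f<c\}$ *enclosed* if it is bounded and misses $\partial D$. A point $x$ lies in an enclosed component exactly when $f(x)<c\le\mathsf e_D(x)$.

For $f=\widehat f_n$, formula (3.1) is the longest bar length, as I now check. Superlevel sets at heights $c\le0$ are contractible. For $c>0$ they are compact and semianalytic, hence triangulable (Łojasiewicz 1964). Alexander duality (Hatcher 2002, Theorem 3.44 and Corollary 3.45) identifies the dual of $H_{d-1}(\{f\ge c\})$ with the reduced $H_0$ of the complement in $S^d$, naturally under inclusion. The enclosed components index a basis of the latter space. Thus the structure map from height $c$ to height $c'<c$ is nonzero exactly when an enclosed component at height $c$ meets $\{f<c'\}$. The supremum of such differences $c-c'$ is (3.1). In particular, $L_n\ge L_n^D$, and both are continuous functions of the sample.

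**Lemma 3.1.** *If $f$ has no local minimum in the interior of $D$, there is no enclosed component and $L(f;D)=0$. If it has a strict one, then $L(f;D)>0$.*

*Suppose that $f$ has exactly one interior local minimum $p$. Then every enclosed component contains $p$, and $L(f;D)=\mathsf e_D(p)-f(p)>0$. If also $p$ lies in a ball $D'\subset D$ with $\max_{\partial D'}f<f(p)$, then $D'$ and $D$ have the same enclosed components at every height.*

*Proof.* On the boundary of an enclosed component $U$ one has $f=c$. Hence $f$ attains its minimum over $U$, at an interior local minimum. A strict local minimum is surrounded by a small sphere on which $f$ is larger, so $L>0$. A unique local minimum is strict, since nearby points of equal value would also be local minima. In the last case, $p\in U$ and $f\ge f(p)$ on $U$. So $U$ misses $\partial D'$ and lies inside $D'$. Conversely, a component enclosed in $D'$ is enclosed in $D$. ∎

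For $\widehat f_n$ in the last situation, duality shows that inclusion is an isomorphism of modules, each consisting of one bar.

By (1.3), for small $\rho$ and then small $\delta_0$, one has $\max_{\partial D_\rho}m_0<m_0(0)$ and
$$D^4m_\delta(x)[\omega,\omega,\omega,\omega]\le-12b,\qquad D^2m_\delta(r\omega)[\omega,\omega]\le2a_\delta-8br^2$$
for $x\in D_\rho$, $0\le r\le\rho$, and $|\omega|=1$. Any local minimum $p\in D_\rho$ of $\widehat f_n$ therefore satisfies
$$8b|p|^2\le2a_\delta+n^{-1/2}N_n.\tag{3.2}$$
For $\delta<0$ this forces $N_n\ge c\sqrt n|\delta|$. Integrating the Hessian from $p$ to $0$ then gives, for either sign of $\delta$,
$$|G_n|\le C\sqrt n\,(\delta_++n^{-1/2}N_n)^{3/2}.\tag{3.3}$$

**Lemma 3.2.** *If $c_0$ and $\delta_0$ are small, then on $\{N_n\le c_0\sqrt n\}$ the estimator has at most one local minimum in $D_{R_0}$. Such a minimum $p$ lies in $D_\rho$ and satisfies $\widehat f_n(p)>\max_{\partial D_\rho}\widehat f_n$.*

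*Proof.* Lemma C.1(a) and compactness exclude local minima in $\rho\le|x|\le R_0$. On $D_\rho$ all fourth directional derivatives of $\widehat f_n$ are negative, so Lemma B.1 gives uniqueness. By (3.2), $|p|$ is as small as desired, so $\widehat f_n(p)$ is close to $m_0(0)$. ∎

## 4 Exterior control

Every critical point of $\widehat f_n$ is a weighted average of the observations. If $\lambda=0$, all critical points therefore lie in $D_{R_0}$. Assume $\lambda>0$ in this section.

**Lemma 4.1.** *For every $\mu<2H/\lambda$, outside a Borel event of probability at most $C_\mu n^{-\mu}$, the estimator has no local minimum with $|x|\ge R_0$.*

*Proof.* Write $m=m_\delta$, $\Lambda=\sqrt{2\log n}$, and $R_n=\sqrt{\lambda+2H}\,\Lambda$. Call $X_i$ a *bulk* point if $|X_i|\le\sqrt\lambda\Lambda$, and put $B(x)=\sum_{\rm bulk}\phi_H(x-X_i)$. Lemma C.1(b) is used throughout.

**The bulk.** I first show that, outside an event of probability smaller than any power of $n$,
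$$\|D^jB(x)-nD^jm(x)\|\le n^{-c}\,nm(x)\qquad(j\le2,\ |x|\le R_n).\tag{4.1}$$
Completing the square gives
$$\frac{|x-z|^2}{H}+\frac{|z|^2}{\lambda}=\frac{|x|^2}{v}+\frac{v}{\lambda H}\Big|z-\frac{\lambda x}{v}\Big|^2 .$$
Since $\lambda(\lambda+2H)<v^2$, one has $|\lambda x/v|\le(1-c)\sqrt\lambda\Lambda$. Consequently the region $|z|>\sqrt\lambda\Lambda$ contributes at most $n^{-c}m(x)$ to $D^jm(x)$.

For $|z|\le\sqrt\lambda\Lambda$, the same identity gives
$$\frac{|x-z|^2}H+\Lambda^2-\frac{|x|^2}v=\Big(\Lambda^2-\frac{|z|^2}\lambda\Big)+\frac v{\lambda H}\Big|z-\frac{\lambda x}v\Big|^2\ge c\Lambda^2,$$
because the two nonnegative terms cannot both be small. Each summand of $D^jB(x)$ is thus at most $n^{-c_1}nm(x)$, for some $c_1>0$. The variances sum to at most $C\Lambda^2n^{-c_1}(nm(x))^2$. By Bernstein's inequality, a deviation of $n^{-c_1/3}nm(x)$ has probability at most $C\exp(-n^{c_1/4})$. The derivatives of $B$ and $nm$ through order three are $O(n)$, and $nm\ge n^{-C}$ on $D_{R_n}$. A net of polynomial size now gives (4.1).

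**The outliers.** Fix a small $\eta>0$ with $(1-\eta)v>\lambda$, and set $\zeta=\eta^3$. Require (4.1) together with the following conditions:

- at most $n^\zeta$ points are not bulk points;
- $\max_i|X_i|\le R_n$;
- $|X_i|^2+|X_j|^2\le2(1-2\eta)v\Lambda^2$ for all $i\ne j$.

The first count is binomial with mean at most $n^{o(1)}$, so its failure probability is smaller than any power of $n$. By union bounds, the other two fail with probabilities at most $n^{-2H/\lambda+o(1)}$ and $n^{-2H/\lambda+4\eta v/\lambda+o(1)}$. It remains to exclude a local minimum $x$ with $|x|\ge R_0$ under these conditions. Below, $c$ and $C$ do not depend on $\eta$.

Such a point has $|x|\le R_n$. By (4.1), $|\nabla B(x)|\ge nm(x)/2$, while the other kernels have total gradient $O(n^\zeta)$. Hence $nm(x)\le Cn^\zeta$, and
$$|x|^2\ge(1-\eta)v\Lambda^2.\tag{4.2}$$

Relabel the sample so that $X_1$ has the largest norm. Then $|X_1|\ge|x|$, so $X_1$ is not a bulk point. Put $\omega=x/|x|$, $k_i=\phi_H(x-X_i)$, and $K=\sum_{i\ge2}k_i$. For $i\ge2$, the pair condition gives $|X_i|^2\le(1-2\eta)v\Lambda^2$, whence $(x-X_i)\cdot\omega\ge c\eta\Lambda$. The vanishing of the gradient reads
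$$k_1(X_1-x)=w,\qquad w:=\sum_{i\ge2}k_i(x-X_i),\qquad w\cdot\omega\ge c\eta\Lambda K.\tag{4.3}$$
The second derivative in a direction orthogonal to $X_1-x$ is nonnegative, and this gives $k_1\le C\Lambda^2K$.

**No second outlier is visible.** Call a non-bulk index $i\ge2$ *near* if $k_i\ge n^{-2\zeta}k_1$. The other non-bulk indices $i\ge2$ have total weight at most $Cn^{-\zeta}\Lambda^2K$, so they contribute $o(|w|)$ to $w$.

Set $\varrho=|X_1-x|$ and $\alpha=w\cdot\omega/|w|\in(0,1]$. A near index satisfies $|X_i-x|\le\varrho+C\sqrt\zeta\Lambda$. By (4.2), (4.3), and the pair condition,
$$2|x|^2+2|x|\{\alpha\varrho-(x-X_i)\cdot\omega\}\le|X_1|^2+|X_i|^2\le2|x|^2-2\eta v\Lambda^2 .$$
Since $\sqrt\zeta=\eta^{3/2}$ and $|x-X_i|\le2R_n$, for small $\eta$ this yields
$$(x-X_i)\cdot\omega\ge\alpha\varrho+c\eta\Lambda\ge(\alpha+c_2\eta)|x-X_i|$$
with $c_2>0$.

Suppose a near index exists. Then $\alpha+c_2\eta\le1$. The bulk contribution to $w$ is $-H\nabla B(x)$, whose direction is $\omega+o(1)$. So the bulk contribution and all near contributions lie in the convex cone $\{z:z\cdot\omega\ge(\alpha+c_2\eta/2)|z|\}$. Their sum is $w+o(|w|)$, which contradicts the definition of $\alpha$.

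**One outlier is not enough.** There is thus no near index. Let $\widetilde B=n\widehat f_n-\phi_H(\cdot-X_1)$. At $x$, the derivatives of $\widetilde B-B$ through order two are $O(n^{-\zeta}\Lambda^4B(x))$. Together with (4.1), this gives
$$D^2\log\widetilde B(x)=D^2\log m(x)+o(1).$$
By Lemma C.1(c), this matrix is negative definite on a plane. That plane contains a unit vector $\xi$ orthogonal to $X_1-x$. By (4.3), $\partial_\xi\widetilde B(x)=0$, so $\partial_\xi^2\widetilde B(x)<0$. The remaining kernel has second derivative $-k_1/H<0$ in this direction. Hence $x$ is not a local minimum. ∎

**Lemma 4.2.** *If $d=2$ and $s$ is fixed, then $\Pr(L_n^D=0<L_n)\ge n^{-2H/\lambda-o(1)}$.*

*Proof.* Let $e_1=(1,0)$, and fix $z>2$ so large that
$$3\phi_H((\sqrt2z-1)e_1)<\phi_H((z+3)e_1).$$
Choose $R>0$ with $(n-2)m_\delta(Re_1)=1$. Then $R=(\sqrt v+o(1))\Lambda$. In the coordinates $u=x-Re_1$, let $\Pi=[-1,z+1]\times[-z,z]$. On this rectangle,
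$$\log\{(n-2)m_\delta\}=-Ru_1/v+O(1).$$

Call a sample of size $n-2$ *regular* if the following hold:

- it satisfies (4.1) and has at most $n^\zeta$ non-bulk points, with $\zeta$ small;
- all its points have norm at most $(\sqrt\lambda+\sqrt v)\Lambda/2$;
- $N_{n-2}\le\log n$ and $|G_{n-2}|\ge C_s$, with $C_s$ a large constant.

By the central limit theorem, the condition on $G_{n-2}$ has probability bounded below. The others have probability tending to one. For a regular sample, the non-bulk kernels sum to $o(1)$ on $\Pi$. Its kernel sum therefore tends to infinity uniformly on the side $u_1=-1$, and to zero at $u=(1,0)$.

Now add one observation within distance one of each corner $(z+1,\pm z)$. Every point on the other three sides is within $z+3$ of an added observation. Thus $n\widehat f_n\ge\phi_H((z+3)e_1)$ on $\partial\Pi$, whereas its value at $u=(1,0)$ is at most $2\phi_H((\sqrt2z-1)e_1)+o(1)$. Hence $L_n>0$. The two added points change $G_{n-2}$ and $N_{n-2}$ by $o(1)$, so (3.3) gives $L_n^D=0$.

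Each of the two unit disks has probability $n^{-v/\lambda+o(1)}$. The $n(n-1)$ choices of the added pair give disjoint events, and $2-2v/\lambda=-2H/\lambda$. ∎

## 5 Proof of Theorem 2.1

**Reduction.** Let $\Omega_n$ be $\{N_n\le c_0\sqrt n\}$, intersected for $\lambda>0$ with the good event of Lemma 4.1. Lemmas 3.1, 3.2, and A.1 prove (i). Part (iv) follows from (i) and Lemma 4.2.

**Small occurrence probabilities.** Put $\varepsilon_n=(s_++n^{-1/6})^{3/2}$. By (3.3), $L_n^D>0$ implies $|G_n|\le C\varepsilon_n(1+N_n)^{3/2}$. Sum Lemma A.2(a) over the events $\{j\le N_n<j+1\}$ to obtain
$$\Pr(L_n^D>0,\ N_n\ge T)\le C\varepsilon_n^de^{-cT^2}\qquad(T\ge0).\tag{5.1}$$
For $\delta\le0$, a bar requires $N_n\ge c\sqrt n|\delta|$. This proves the first assertion of (iii).

**The second window.** Under the hypotheses of (2.3), put $r^2=(\delta_n)_++n^{-1/2}$, so that $\varepsilon_n=\sqrt nr^3\to0$. It suffices to treat subsequences along which $\delta_n/r^2\to\alpha_1$ and $n^{-1/2}/r^2\to\alpha_2$. These limits are finite, and $(\alpha_1)_++\alpha_2=1$. Write $A(W)=2a\alpha_1I_d+\alpha_2W$.

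Uniformly on $\{N_n\le T\}$, Taylor's formula gives
$$r^{-4}\{\widehat f_n(ru)-\widehat f_n(0)\}=\Phi_{A(W_n)}(u)+(G_n/\varepsilon_n)\cdot u+o(1)$$
in $C^2$ on compact sets. On that event, (3.2)–(3.3) bound both the rescaled position of a local minimum in $D_\rho$ and $G_n/\varepsilon_n$, whenever such a minimum exists. Lemma B.2 and compactness give two implications there, for large $n$:

- If $(G_n/\varepsilon_n,W_n)$ lies in a given compact subset of the open set $\{(g,W):g\in\mathcal K(A(W))\}$, then $L_n^D>0$.
- If $L_n^D>0$, the same pair lies in a fixed compact set and within $o(1)$ of the closed set $\{(g,W):g\in\overline{\mathcal K}(A(W))\}$.

For each $W$, both sets have sections of volume $V(A(W))$. Apply Lemma A.2(b), and then let $T\to\infty$ using (5.1) and Lemma A.2(a). The result is
$$\varepsilon_n^{-d}\Pr(L_n^D>0)\to(2\pi\sigma^2)^{-d/2}\,\mathbb EV(A(W^\circ)).$$
The limit is positive: either $\alpha_2>0$ and $W^\circ$ has full support, or $A(W^\circ)=2aI_d$. By continuity and homogeneity of $V$, the right side of (2.3) divided by $\varepsilon_n^d$ has the same limit. This proves (iii).

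**Extreme values of $s$.** I turn to (ii). If $s\le n^{-1/9}$, then $\Pr(Y_s>0)$ and, by (5.1), $\Pr(L_n^D>0)$ are both $O(n^{-d/6})$. Both bounds follow.

For larger $s$, redefine $r^2=a\delta/(2b)$ and put
$$F(u)=\frac{\widehat f_n(ru)-\widehat f_n(0)}{4br^4},\qquad u\in D_2 .$$
Take $\delta_0$ small enough that $2r<\rho$. If $s>n^{1/12}$, then (2.1) is trivial. In that case, on $\{N_n\le\log n\}$,
$$\|F-Q\|_\infty\le C(\sqrt\delta+s^{-3/2}\log n)<1/8 .$$
Since $L(Q;D_2)=1/4$, this gives $L_n^D>0$. Both probabilities in (2.2) are then $1-O(1/n)$.

**Gaussian approximation.** Let $n^{-1/9}\le s\le n^{1/12}$, and set
$$h=n^{-1/6}(s^{1/2}+s^{-1})\le2n^{-1/18},\qquad \beta=\frac{\sigma}{4br^3\sqrt n}=\sigma\sqrt{\frac b{2a^3s^3}} .$$
Then $r+r\beta\le Ch$, and $h^2\ge n^{-1/3}s^j$ for every real $j\in[-2,1]$.

By Lemma A.3, with probability $1-O(1/n)$ the jet $(G_n,W_n,D^3Z_n(0))$ is within $Cn^{-1/2}\log n$ of a Gaussian vector with the same covariance. Gaussian regression writes that vector as
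$$(\sigma_\delta\xi,\ \Gamma_2\xi+W_2',\ \Gamma_3\xi+W_3').$$
Here $\xi\sim N(0,I_d)$ is independent of the centered pair $(W_2',W_3')$. The linear maps $\Gamma_j$ and all covariances are uniformly bounded. Put $g=\beta\xi$ and $M=1+\|W_2'\|+\|W_3'\|$.

Let $\mathcal G$ be the event that the coupling holds and that $N_n$, $M$, and $|\xi|$ are at most $\log n$. Then $\Pr(\mathcal G^c)=O(1/n)$. On $\mathcal G$, write $F=Q+g\cdot u+P$ with $P=P^\circ+P_g+P'$, where
$$P^\circ(u)=\frac{rQ_5(u)}{4b}+\frac{u^\top W_2'u}{8br^2\sqrt n},\qquad P_g(u)=\frac{r}{2\sigma}u^\top(\Gamma_2g)u .$$
In $C^4(D_2)$,
$$\|P^\circ\|\le ChM,\qquad\|P_g\|\le Cr|g|,\qquad\|P'\|\le C(h^2M+r^2|g|).\tag{5.2}$$
To check the last bound, note that $P'$ consists of five terms:

- the population remainder, of size $O(\delta)$;
- the change from $\sigma_\delta$ to $\sigma$, of size $O(\delta|g|)$;
- the Gaussian cubic term, of size $O(r^2|g|+n^{-1/3}s^{-1/2}M)$;
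- the empirical Taylor remainder, of size $O(n^{-1/2}\log n)$;
- the coupling error, of size $O(s^{-3/2}n^{-1/2}\log n)$.

In particular, $\|P\|\le Ch\log n\to0$ on $\mathcal G$. By (3.2), a local minimum in $D_\rho$ has $|p|<r$. Lemmas 3.1–3.2 and the boundary statement of Theorem B.3 therefore give
$$n^{2/3}L_n^D=(a^2s^2/b)\,L(F;D_2)\qquad\text{on }\mathcal G.\tag{5.3}$$

**Cancellation of the first-order term.** Fix $y\ge0$, and abbreviate $t=t_y$ and $\mathcal A_\omega=\mathcal A_{y,\omega}$ from Theorem B.3. Write $g=\tau\omega$ with $\tau=|g|$. For a large constant $C'$, define
$$k=\mathcal A_\omega(P^\circ+tP_\omega),\qquad \Delta=\frac{C'h^2M^2}{t+h}.$$
On $\mathcal G\cap\{\tau\le1\}$, (5.2) gives $\|P\|\le ChM$ and
$$|\mathcal A_\omega P-k|\le Ch|\tau-t|+Ch^2M\le Ch|\tau-t-k|+Ch^2M .$$
If $|\tau-t-k|>\Delta$, the right side is less than $|\tau-t-k|/2$. Then $\tau-t-\mathcal A_\omega P$ has the sign of $\tau-t-k$ and modulus above $\Delta/2$, so Theorem B.3 applies with $\eta=ChM$. On $\mathcal G\cap\{\tau>1\}$, the same theorem gives $L(F;D_2)=0$, and also $t+k<1$. Hence on $\mathcal G$,
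$$\{\tau<t+k-\Delta\}\subset\{L(F;D_2)>y\}\subset\{\tau\le t+k+\Delta\}.\tag{5.4}$$

The radius $\tau$ is independent of $(k,\Delta)$. Moreover $\mathbb Ek=0$. Indeed, $W_2'$ is centered and independent of the uniform direction $\omega$. The identity $\mathcal A_{-\omega}P=\mathcal A_\omega[P(-\,\cdot)]$ shows that both $\mathcal A_\omega Q_5$ and $\mathcal A_\omega P_\omega$ are odd in $\omega$.

Let $J$ be the distribution function of $\tau$ on $\mathbb R$. Since $d\ge2$, $J'$ is Lipschitz, and almost everywhere
$$J'(x)\le C\beta^{-2}x_+e^{-x^2/4\beta^2},\qquad|J''(x)|\le C\beta^{-2}e^{-x^2/4\beta^2}.$$
Using $\mathbb Ek=0$ and $|k\pm\Delta|\le ChM^2$, I obtain
$$|\mathbb EJ(t+k\pm\Delta)-J(t)|\le J'(t)\,\mathbb E\Delta+C\beta^{-2}h^2\le C\beta^{-2}h^2\le C(s+s^4)n^{-1/3}.\tag{5.5}$$
Since $J(t)=\Pr(\psi(\tau)>y)$, equations (5.3)–(5.5) prove (2.1).

For $y=0$ one has $t=t_*$, and $|k\pm\Delta|\le t_*/2$ when $M\le\log n$. The bounds on $J'$ and $J''$ then supply an extra factor $e^{-cs^3}$ in (5.5). The event $M>\log n$ contributes $O(1/n)$. This proves (2.2) and completes the theorem. ∎

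**Proof of Corollary 2.2.** The upper bounds follow from (i)–(iii). Since $L_n\ge L_n^D$,
$$\Pr(L_n>0)=\Pr(L_n^D>0)+\Pr(L_n^D=0<L_n).\tag{5.6}$$
For $s\le0$ the left side is $\Delta_n(s)$, and (iii)–(iv) give all the claims. For $s>0$ and $2H/\lambda<1/3$, the lower bound follows from (5.6), (2.2), and (iv).

It remains to show that $\Delta_n(s)\ge cn^{-1/3}$ for fixed $s>0$. The law of $W_2'$ converges to that of $W^\circ$, which has full support. Given $T$, choose $T'$ large. The event
$$\mathcal G\cap\{W_2'\succeq TI_2,\ M\le T',\ |g|\le n^{-1/6}\}$$
then has probability at least $c_Tn^{-1/3}$. On it, (5.2) gives
$$\min_{|u|=1}F(u)\ge\tfrac14+(cT-C)n^{-1/6}-O(n^{-1/3})>\tfrac14$$
for large fixed $T$. Since $F(0)=0$, it follows that $n^{2/3}L_n>a^2s^2/(4b)$. The variable $Y_s$ never exceeds this value. ∎

## 6 Angular moment designs of degree three

In model (S), now assume only that $S$ follows a 3-design. The constants $a$ and $\sigma$ are unchanged, and (1.3) holds with
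$$Q_4(x)=\frac{C_*}{24v^2}\big\{d^2\,\mathbb E(S\cdot x)^4-3|x|^4\big\}.$$

**Theorem 6.1.** *Suppose that $\mathbb E(S\cdot\omega)^4<3/d^2$ for every unit vector $\omega$, which is automatic when $d=2$. Fix $s$ and put $\Phi(u)=as|u|^2+Q_4(u)$. Then*
$$n^{2/3}L_n-L(\Phi+G_n\cdot u;\mathbb R^d)\to_P0,\qquad n^{2/3}L_n\Rightarrow L(\Phi+G\cdot u;\mathbb R^d),$$
$$\Pr(L_n>0)\to\int_{\mathbb R^d}\phi_{\sigma^2}(\nabla\Phi(u))\,{\det}_+D^2\Phi(u)\,du .$$

*Proof.* For $d=2$, $\mathbb E(S\cdot\omega)^4\le\mathbb E(S\cdot\omega)^2=1/2<3/4$. In general, the hypothesis says that $b:=\min_{|\omega|=1}\{-Q_4(\omega)\}$ is positive. With this $b$, Section 3, Lemmas A.1 and B.1–B.2, and Lemma C.1(a)–(b) hold with the same proofs. So does the derivation of (4.2).

For $\lambda>0$, all observations satisfy $|X_i|^2<(1-\eta)v\Lambda^2$ with probability tending to one, and (4.2) then excludes local minima outside $D_{R_0}$. For $\lambda=0$ there are none. Thus, with probability tending to one, $\widehat f_n$ has at most one local minimum, and any such minimum satisfies (3.2).

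On $\{N_n\le T\}$, the field $n^{2/3}\{\widehat f_n(n^{-1/6}u)-\widehat f_n(0)\}$ differs from $\Phi+G_n\cdot u$ by $o(1)$ in $C^2$ on compact sets. With the preceding event, each field has at most one local minimum, lying in a ball that depends only on $T$. On a larger fixed sphere, each field is lower than anywhere on that ball. Lemma 3.1 localizes both lengths, and the Lipschitz property of (3.1) compares them. The same localization shows that $L(\Phi+g\cdot u;\mathbb R^d)$ is continuous in $g$. Letting $T\to\infty$ and using $G_n\Rightarrow G$ proves the length statements.

The two implications used for the second window hold here with $A=2asI_d$ and tilt $G_n$. They give $\Pr(L_n>0)\to\Pr(G\in\mathcal K(A))$, which is the stated integral by Lemma B.2. ∎

For a 4-design this recovers the same-sample representation in Ren's Theorem 6.1, without central symmetry. The proof also applies to model (G).

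**The square.** Ren (2026, Appendix C.6) leaves this law unidentified. For equally weighted vertices $(\pm1,\pm1)/\sqrt2$, one has $Q_4(u)=-b'(u_1^4+u_2^4)$ with $b'=C_*/(12v^2)$. The limiting field is a sum of two one-variable quartics, and it has a local minimum exactly when both do. An escaping path must then leave the box bounded by their maxima, and the cheapest exit moves one coordinate only. Hence, for $s>0$,
$$n^{2/3}L_n\Rightarrow\frac{a^2s^2}{b'}\,\psi\Big(\|G\|_\infty\sqrt{\frac{b'}{2a^3s^3}}\Big),\qquad \Pr(L_n>0)\to\Pr\Big(\chi_1^2<\frac{8a^3s^3}{27b'\sigma^2}\Big)^2 .$$

## 7 Statistical interpretation and further directions

Consider the rule that reports a hole when $L_n^D>0$. Over the composite null $-\delta_0\le\delta\le0$ in model (G) or (S), its size is $O(n^{-d/4})$, and this order is exact when $\lambda>0$. By (2.2), its power function is known uniformly to within $O(n^{-1/3})$. In the plane, searching the whole estimator raises the order of the size when $H<\lambda/4$.

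The bandwidth is fixed throughout, and only degree $d-1$ is treated. I have proved optimality of the exponents $1/3$ and $2H/\lambda$ only for $d=2$ and $\lambda>0$. Their optimality in other cases, rates in Theorem 6.1, and shrinking bandwidths are not settled here.

## Appendix A Probability estimates

**Lemma A.1.** *For $T\ge0$, $\Pr(N_n\ge T)\le Ce^{-cT^2}$.*

*Proof.* Every derivative of $\phi_H$ is bounded, so every derivative of $Z_n$ has bounded pointwise variance. Sobolev embedding on $D_{R_0}$ gives $\mathbb EN_n\le C$. Changing one observation changes $N_n$ by at most $C/\sqrt n$. Apply the bounded differences inequality. ∎

**Lemma A.2.** *(a) For large $n$, $\varepsilon\ge n^{-1/4}$, and $T\ge0$,*
$$\Pr(|G_n|\le\varepsilon,\ N_n\ge T)\le C\varepsilon^de^{-cT^2}.$$

*(b) If $\delta_n\to0$ and $n^{-1/4}\le\varepsilon_n\to0$, then $\varepsilon_n^{-d}$ times the law of $(G_n/\varepsilon_n,W_n)$ converges vaguely to $(2\pi\sigma^2)^{-d/2}\,\mathrm{Leb}\otimes\mathrm{Law}(W^\circ)$.*

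*(c) If $\lambda>0$, then $W^\circ$ has full support in the symmetric matrices.*

*Proof.* Take a continuous, strictly positive, integrable $\chi$ with compactly supported Fourier transform, for example
$$\chi(g)=\prod_j\frac{\sin^2g_j+\sin^2(\sqrt2g_j)}{g_j^2}.$$
Fix $\vartheta\in\mathbb R^d$ and a symmetric matrix $\Xi$, and put $\chi_\vartheta(g)=\chi(g)e^{i\vartheta\cdot g}$. Let $\varphi_n$ be the characteristic function of $(G_n,W_n)$. Fourier inversion gives
$$\varepsilon^{-d}\,\mathbb E\Big[\chi_\vartheta\Big(\frac{G_n-z}\varepsilon\Big)e^{i\langle\Xi,W_n\rangle}\Big]=(2\pi)^{-d}\int\widehat\chi_\vartheta(\varepsilon\xi)\,e^{-i\xi\cdot z}\varphi_n(\xi,\Xi)\,d\xi .\tag{A.1}$$
On the domain of integration $|\xi|\le Cn^{1/4}$, so the centered summands of $\xi\cdot G_n+\langle\Xi,W_n\rangle$ are uniformly $o(1)$. Taylor expansion bounds $|\varphi_n|$ there by
$$\exp\{-\tfrac14\operatorname{Var}(\xi\cdot G_n+\langle\Xi,W_n\rangle)\}\le C_\Xi e^{-c|\xi|^2}.$$

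Taking $\vartheta=0$ and $\Xi=0$ gives $\sup_z\Pr(|G_n-z|\le\varepsilon)\le C\varepsilon^d$. Now split the sample into two nearly equal halves. If $N_n\ge T$, the corresponding norm for one half is at least $T/2$. Given that half, $|G_n|\le\varepsilon$ confines the normalized gradient of the other half to a ball of radius $2\varepsilon$. Independence and Lemma A.1 prove (a).

For (b), take $z=0$. By the central limit theorem and dominated convergence, (A.1) tends to
$$(2\pi\sigma^2)^{-d/2}\Big(\int\chi_\vartheta\Big)\,\mathbb Ee^{i\langle\Xi,W^\circ\rangle}.$$
Lévy's continuity theorem gives weak convergence of the measures weighted by $\chi$. Since $\chi>0$, vague convergence follows.

For (c), a nontrivial linear combination of the distinct first and second partial derivatives of $\phi_H$ is a nonconstant analytic function. It has positive variance under any law with a density. Thus $(G,W)$ is nondegenerate, and so is $W^\circ$. ∎

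**Lemma A.3** (Zaitsev 1987; see Berthet and Mason 2006, inequality (1.1)). *Let $U_1,\dots,U_n$ be independent centered vectors in $\mathbb R^k$ with $|U_i|\le u$, and let $x>0$. On a rich enough probability space there is a centered Gaussian vector $U$, with the covariance of $\sum_iU_i$, such that*
$$\Pr\Big(\Big|\sum_iU_i-U\Big|>x\Big)\le C_ke^{-c_kx/u}.$$

The covariance may be singular. Section 5 uses $u=Cn^{-1/2}$, with $x$ a large multiple of $n^{-1/2}\log n$.

## Appendix B Topology and perturbation stability

### B.1 Uniqueness of the minimum

**Lemma B.1.** *Let $f$ be $C^4$ on a convex set, with $D^4f[w,w,w,w]<0$ everywhere for all $w\ne0$. Then $\nabla f$ is injective on $\{D^2f\succeq0\}$. In particular, $f$ has at most one interior local minimum.*

*Proof.* Let $x$ and $x+w$ be distinct points of that set. The function $z\mapsto D^2f(x+zw)[w,w]$ is strictly concave and is nonnegative at $0$ and $1$. Its integral over $[0,1]$, which equals $\{\nabla f(x+w)-\nabla f(x)\}\cdot w$, is therefore positive. ∎

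### B.2 The tilts that produce a minimum

Let $Q_4$ be negative away from the origin. Define
$$\mathcal K(A)=\{-\nabla\Phi_A(u):D^2\Phi_A(u)\succ0\},$$
and define $\overline{\mathcal K}(A)$ in the same way with $\succeq$.

**Lemma B.2.** *The set $\overline{\mathcal K}(A)\setminus\mathcal K(A)$ is null, and for measurable $\chi\ge0$,*
$$\int_{\mathcal K(A)}\chi=\int\chi(-\nabla\Phi_A)\,{\det}_+D^2\Phi_A .$$
*The function $V$ is continuous, is positive when $A\succ0$, and satisfies $V(tA)=t^{3d/2}V(A)$ for $t>0$. The set $\{(g,A):g\in\mathcal K(A)\}$ is open, and $\{(g,A):g\in\overline{\mathcal K}(A)\}$ is closed.*

*Suppose that $F_j\to\Phi_A+g\cdot u$ in $C^2$ on compact sets. If $g\in\mathcal K(A)$, then $F_j$ eventually has a nondegenerate local minimum in a fixed ball. If every $F_j$ has a local minimum in a fixed ball, then $g\in\overline{\mathcal K}(A)$.*

*Proof.* Sard's theorem gives the null set. Lemma B.1 justifies the change of variables. Testing the Hessian in direction $u$ shows that $D^2\Phi_A(u)\succeq0$ forces $|u|^2\le C\|A\|$. Together with continuity of $\det_+$ and the substitution $u\mapsto\sqrt tu$, this gives the properties of $V$. A nondegenerate minimum persists under small $C^2$ perturbations, which proves openness and the first implication. A bounded sequence of critical points with positive semidefinite Hessians has a limit point of the same kind, which proves closedness and the second implication. ∎

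### B.3 Level sets of the bar length

For $0\le y\le1/4$, let $\gamma_y\in[1/2,1/\sqrt3]$ solve $4\gamma(1-3\gamma^2)^{3/2}=y$, and put
$$\ell_y=\sqrt{1-3\gamma_y^2},\qquad t_y=2\gamma_y(4\gamma_y^2-1),$$
$$\mathcal A_{y,\omega}P=-\frac12\int_{-1}^1\omega\cdot\nabla P\big((z\ell_y-\gamma_y)\omega\big)\,dz .$$
For $y>1/4$, use the values at $y=1/4$, where $t_y=0$. The next estimate is uniform in $y$. It includes the collision of saddle and minimum at $y=0$ and the critical sphere at $y=1/4$.

**Theorem B.3.** *There are $\eta_0,C>0$ with the following property. Let $0<\eta\le\eta_0$ and $\|P\|_{C^4(D_2)}\le\eta$, and put $f=Q+g\cdot u+P$. If $f$ has a local minimum $p$ in the interior of $D_2$, then $|g|<1/2$ and $f(p)>\max_{\partial D_2}f$.*

*If $g=\tau\omega$ with $\tau\ge0$ and $|\omega|=1$, and if $y\ge0$ satisfies*
$$|\tau-t_y-\mathcal A_{y,\omega}P|>\frac{C\eta^2}{t_y+\eta},\tag{B.1}$$
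*then $L(f;D_2)>y$ if and only if $\tau<t_y+\mathcal A_{y,\omega}P$.*

*Proof: the minimum.* At a local minimum, $1-3|p|^2\ge-\eta$, so $|p|<0.6$. Also
$$|g|\le|p|(1-|p|^2)+\eta\le t_*+\eta<0.4 .$$
Hence $f(p)>-1/2$, whereas $f<-1$ on $\partial D_2$. By Lemma B.1, the minimum is unique.

*Proof: the critical pair.* Suppose that $L(f;D_2)=y\in(0,1/4]$. By Lemma 3.1, $\mathsf e_{D_2}(p)=f(p)+y$. This is the value at an interior critical point $p'$, by the usual mountain pass argument. Otherwise, a gradient flow supported near that level would push a nearly optimal path below it, while fixing $p$ and $\partial D_2$.

In this step and the next, let $\omega$ denote the direction of $p-p'$. Write
$$p=x+\ell\omega,\qquad p'=x-\ell\omega,\qquad x=-\gamma\omega+x_\perp,\qquad x_\perp\cdot\omega=0 .$$
Dividing $\nabla f(p)-\nabla f(p')=0$ by $2\ell$ gives
$$(1-|x|^2-\ell^2)\omega+2\gamma x=O(\eta).\tag{B.2}$$
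Since both endpoints are critical, two integrations by parts give
$$y=\frac{\ell^3}2\int_{-1}^1(1-z^2)\,D^3f(x+z\ell\omega)[\omega,\omega,\omega]\,dz=\ell^3\{4\gamma+O(\eta)\}.\tag{B.3}$$

I claim that $\gamma\ge2/5$ when $\eta_0$ is small. Consider any limit of such configurations as $\eta\to0$. It has $\gamma\ge0$ by (B.3), and $|p|^2\le1/3$. If $\gamma=0$, then (B.2) gives $|p|^2=|x|^2+\ell^2=1$, which is impossible. So $x_\perp=0$ and $3\gamma^2+\ell^2=1$. Now $|\ell-\gamma|=|p|\le1/\sqrt3$ forces $\gamma\ge1/\sqrt{12}$. On $[1/\sqrt{12},1/\sqrt3]$, the function $4\gamma(1-3\gamma^2)^{3/2}$ decreases strictly and equals $1/4$ at $\gamma=1/2$. Since $y\le1/4$, the limit has $\gamma\ge1/2$. Compactness proves the claim.

Equations (B.2)–(B.3) now give
$$x_\perp=O(\eta),\qquad \ell=\Big(\frac y{4\gamma}\Big)^{1/3}(1+O(\eta)),\qquad3\gamma^2+\Big(\frac y{4\gamma}\Big)^{2/3}=1+O(\eta).$$
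The left side of the last equation has derivative greater than one on $\gamma\ge2/5$, and it equals one at $\gamma_y$. Therefore
$$\gamma=\gamma_y+O(\eta),\qquad\ell=\ell_y(1+O(\eta)),\qquad g=-\nabla(Q+P)(p)=t_y\omega+O(\eta).\tag{B.4}$$

*Proof: second-order accuracy.* The equation $f(p')-f(p)=y$ can be written exactly as
$$g\cdot\omega=\Big\{\gamma(1-\gamma^2-\ell^2)-\frac y{2\ell}\Big\}-\gamma|x_\perp|^2-\frac12\int_{-1}^1\omega\cdot\nabla P(x+z\ell\omega)\,dz .$$
As a function of $(\gamma,\ell)$, the expression in braces has value $t_y$ and zero gradient at $(\gamma_y,\ell_y)$. Its second derivatives are bounded on the segment to $(\gamma,\ell)$, uniformly in $y$, because $y/\ell^3$ is bounded there by (B.4). Hence
$$g\cdot\omega=t_y+\mathcal A_{y,\omega}P+O(\eta^2).$$
If $t_y\ge C_1\eta$ with $C_1$ large, then (B.4) gives $|g|=g\cdot\omega+O(\eta^2/t_y)$ and $g/|g|=\omega+O(\eta/t_y)$. Every tilt with $L(f;D_2)=y$ therefore satisfies
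$$\big||g|-t_y-\mathcal A_{y,g/|g|}P\big|\le C_2\eta^2/t_y,\tag{B.5}$$
where $C_2$ does not increase with $C_1$.

*Proof: the two sides.* Fix $P$ and $y\in(0,1/4]$, and first let $t_y\ge C_1\eta$. The regions inside and outside the shell (B.5) are connected, so the continuous function $g\mapsto L(f;D_2)-y$ has constant sign on each. It is negative for large $g$. It is positive at $g=0$, for the following reason. Since $\psi'(t_y)=-2\ell_y$, the function $\psi$ is convex, so
$$\tfrac14-y\ge t_y/(4t_*)>2\eta,\qquad\text{while}\qquad L(Q+P;D_2)\ge\tfrac14-2\eta .$$
This proves the assertion when $t_y\ge C_1\eta$.

If $t_y<C_1\eta$, then (B.4) confines all tilts with $L=y$ to $|g|\le C_3\eta$. By connectedness, $L<y$ outside that ball. For large $C$, condition (B.1) forces $\tau>\max(C_3\eta,\ t_y+\mathcal A_{y,\omega}P)$, so both sides of the equivalence are false. The same conclusion for $y>1/4$ follows from the case $y=1/4$. The case $y=0$ follows by letting $y\downarrow0$. ∎

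Taking $P=0$ and $\eta\downarrow0$ gives $L(Q+g\cdot u;D_2)=\psi(|g|)$.

## Appendix C Population estimates

**Lemma C.1.** *(a) There is no $x\ne0$ with $\nabla m_0(x)=0$ and $D^2m_0(x)\succeq0$.*

*(b) Let $\lambda>0$. Uniformly for small $\delta$, the sampling density is $\exp\{-|x|^2/(2\lambda)+O(1+|x|)\}$, and*
$$\nabla\log m_\delta(x)=-x/v+O(1),\qquad D^2\log m_\delta(x)=O(1).$$

*(c) For large $|x|$ and small $\delta$, the matrix $D^2\log m_\delta(x)$ has at least two eigenvalues below $-c$.*

*In model (S), only (c) uses the fourth moments.*

*Proof.* In (G), the radial derivative of $m_0$ is negative away from zero, by (1.1). The sampling density lies between two constant multiples of $\phi_1$. The ratio $m_\delta/\phi_v$ is bounded below, and its derivatives are bounded and tend to zero at infinity. All three statements follow.

In (S), let $\mathbb E_x$ denote expectation under the law of $S$ tilted by $e^{\sqrt\theta S\cdot x/v}$. By (1.2),
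$$\nabla\log m_\delta=\frac{\sqrt\theta\,\mathbb E_xS-x}{v},\qquad D^2\log m_\delta=-\frac{I_d}v+\frac\theta{v^2}\operatorname{Cov}_xS,$$
and $\operatorname{tr}\operatorname{Cov}_xS=1-|\mathbb E_xS|^2$. At a critical point $x$ of $m_0$, the trace of $D^2\log m_0$ is therefore $-|x|^2/v^2$. This proves (a). Since $|S|=1$, these formulas also give (b), the density being (1.2) with $\lambda$ in place of $v$.

For (c), put $U=S\cdot\omega$ for a unit vector $\omega$, and let $\alpha=d^{-1/2}$. The first three moments give
$$\mathbb E[(\alpha-U)(U+\alpha)^2]=0 .$$
If $U\le\alpha$ almost surely, then $U=\pm\alpha$, and so $\mathbb EU^4=d^{-2}$. This differs from the design value $3/\{d(d+2)\}$. Hence $\Pr(U>\alpha)>0$ for every $\omega$.

The tilted mean $\mathbb E[Ue^{zU}]/\mathbb Ee^{zU}$ is continuous in $\omega$ and increases to the essential supremum of $U$ as $z\to\infty$. By compactness of the sphere, $|\mathbb E_xS|\ge\alpha+c$ for all large $|x|$. The second smallest eigenvalue of $\operatorname{Cov}_xS$ is then at most
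$$\frac{1-(\alpha+c)^2}{d-1}<\frac1d .$$
Since $\theta=dv+\delta$, this proves (c) for small $\delta$. ∎

Finally, fix $R_0\ge1$ as follows. If $\lambda=0$, take $R_0>\sqrt\theta$ for all $\delta$ under consideration. If $\lambda>0$, take it so large that $|\nabla\log m_\delta|\ge1$ and (c) hold for $|x|\ge R_0$. In Section 6, condition (c) is omitted from this choice.
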